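\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\Lam}{\Lambda}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Layer Complexity of Top-$K$ Exterior Power Persistent Homology: Lower Bounds, Constructions, and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Layer Complexity of Top-$K$ Exterior Power Persistent Homology}
\institute{}

\maketitle

\begin{abstract}
The Top-$K$ length vectors of the exterior powers of a barcode are stable summaries, computed one layer at a time. We study how many layers must be kept, with $K$ unrestricted, in order to recover the bar lengths in all layers of a barcode with at most $n$ finite bars.
We construct a barcode that requires $(3/\pi^2-o(1))\ln^2 n$ layers, even if they are chosen adaptively, and an explicit set of $(6/\pi^2+o(1))\ln^2 n$ layers that suffices for every barcode.
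When at most $D$ bars are alive at a time, with $D=n^{o(1)}$ and $D/\ln n\to\infty$, the bounds match: the answer is $(6/\pi^2+o(1))\ln n\,\ln(D/\ln n)$.
Stable recovery is far more expensive. For fixed $\gamma\in(0,1)$ and $1\le C\le n^{1-\gamma}$, the number of layers needed to control all others with Lipschitz constant $C$ is $\Theta((n/C)\ln 2C)$.
\end{abstract}

\section{Introduction}

The exterior power $\Lam^iM$ of a persistence module $M$, called its $i$-th \emph{layer}, records which groups of $i$ features are alive together. Maruyama \cite{Mar25} proposed to summarize a layer by the lengths of its $K$ longest bars. He showed that for fixed $i\ge2$ this Top-$K$ length vector can be computed from $n$ input bars in $O((n+K)\log n)$ time, and that it is $2$-Lipschitz for the bottleneck distance.

These results treat one layer at a time, whereas a barcode with $n$ bars can have $n$ nonzero layers. A feature vector built from them will omit most layers, and one would like to know what is lost. Bar lengths cannot determine the barcode itself, since they ignore translations. The natural benchmark is therefore the collection of Top-$K$ vectors of \emph{all} layers. We ask how many layers determine this collection, and how many determine it stably. All values of $K$ are allowed, so our lower bounds cannot be avoided by increasing $K$.

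The main contributions are as follows. (i) We construct a barcode for which $(3/\pi^2-o(1))\ln^2n$ layers are necessary (Theorem~\ref{thm:lower}). (ii) We show that $(6/\pi^2+o(1))\ln^2n$ layers in geometric progression, including an initial segment, always suffice (Theorem~\ref{thm:upper}). In contrast, the first $t$ layers suffice only if $t=\Omega(\sqrt{n/\log n})$ (Proposition~\ref{prop:low}). (iii) We obtain the exact leading constant $6/\pi^2$ for barcodes of depth $D=n^{o(1)}$ with $D/\ln n\to\infty$ (Corollary~\ref{cor:main}). (iv) For fixed $\gamma\in(0,1)$ and $1\le C\le n^{1-\gamma}$, we prove that recovery with Lipschitz constant $C$ takes $\Theta((n/C)\ln 2C)$ layers (Theorems~\ref{thm:stable-lower} and~\ref{thm:stable-upper}).

The closest earlier work in persistence, apart from \cite{Mar25}, is that of Vongmasa and Carlsson \cite{VC13}, who recover a barcode from the critical series of all its exterior powers. They use the graded tensor product, under which birth times add, rather than the pointwise one used here. Our question leads to binomial moments of integer sequences, which have been studied mainly for \emph{consecutive} orders. For sequences of length $n$ with entries polynomially bounded in $n$, the first $O(\sqrt{n\log n})$ moments determine the sequence \cite{BI94,BEK99}. A pigeonhole argument going back to \cite{BP32} shows that this is nearly optimal. See \cite{GJST21,GGY26} for applications to degree sequences. We borrow the pigeonhole idea, and also the use of Jensen's formula to limit the zeros of series with bounded coefficients \cite{BBBP98,BEK99}. To our knowledge, the bounds for freely chosen orders and the stability bounds are new.

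We first translate bar lengths into binomial moments. We then prove the lower bound and give the matching construction, and finally treat stability.

\section{Basic Concepts and Fundamental Lemmas}\label{sec:prelim}

A \emph{barcode} is a finite multiset of bounded intervals $[b_r,d_r)$. Its \emph{depth} is the largest number of bars containing a common point. Let $\cB(n,D)$ be the class of barcodes with at most $n$ bars and depth at most $D$, and put $\cB(n)=\cB(n,n)$.

\subsection{Exterior powers and Top-$K$ vectors}

By the interval calculus of \cite[Theorem~1]{Mar25}, if $M$ has barcode $B$, then the barcode of the pointwise exterior power $\Lam^iM$ is the multiset of nonempty intersections of $i$-element subfamilies of $B$. We denote it by $\Lam^iB$. The \emph{Top-$K$ length vector} $\mathbf L_K(B,i)$ lists its $K$ largest lengths in non-increasing order, padded with zeros. Put
\[
\Delta_i(B,B'):=\sup_{K\ge1}\bigl\|\mathbf L_K(B,i)-\mathbf L_K(B',i)\bigr\|_\infty .
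\]
We say that $B$ and $B'$ \emph{agree in layer $i$} if $\Delta_i(B,B')=0$.

For $h\ge0$, let $N_i(B,h)$ be the number of bars of $\Lam^iB$ of length greater than $h$. The $K$-th largest length exceeds $h$ exactly when $N_i(B,h)\ge K$. Hence $\Delta_i(B,B')\le\eps$ if and only if, for all $h\ge0$,
\begin{equation}\label{eq:interleave}
N_i(B,h+\eps)\le N_i(B',h)\quad\text{and}\quad N_i(B',h+\eps)\le N_i(B,h).
\end{equation}

\subsection{Determining and stable sets of layers}

Let $I$ be a set of positive integers. It \emph{determines} $B$ in $\cB(n,D)$ if every $B'\in\cB(n,D)$ that agrees with $B$ in the layers of $I$ agrees with $B$ in all layers. Let $\kappa(n,D)$ be the least size of a set that determines every member of $\cB(n,D)$.

The set $I$ is \emph{$C$-stable} on $\cB(n)$ if
\[
\sup_{i\ge1}\Delta_i(B,B')\le C\sup_{i\in I}\Delta_i(B,B')\qquad\text{for all }B,B'\in\cB(n).
\]
Let $\sigma(n,C)$ be the least size of such a set. For $C\ge1$ we have $\kappa(n,n)\le\sigma(n,C)\le n$.

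\subsection{Binomial moments}

For a finitely supported sequence $a=(a_0,a_1,\dots)$, put
\[
\mu_j(a):=\sum_k a_k\binom kj .
\]
If $a\ne0$, let $\deg a$ be the largest $k$ with $a_k\ne0$. For $m=\deg a$ we have $\mu_m(a)=a_m$, and $\mu_j(a)=0$ for $j>m$.

The following is a threshold form of the anchored rank-grouping of \cite[Theorem~3]{Mar25}.

\begin{lemma}\label{lem:profile}
For $B\in\cB(n,D)$ and $h\ge0$ there is an integer sequence $q(B,h)$, supported on $\{0,\dots,D-2\}$ and with entries in $[0,n]$, such that
\[
N_{j+2}(B,h)=\mu_j\bigl(q(B,h)\bigr)\qquad\text{for all }j\ge0 .
\]
Each entry is non-increasing in $h$, and the entries sum to at most $\binom n2$.
\end{lemma}

\begin{proof}
Number the bars so that $b_1\le b_2\le\cdots$. If $d_r>b_r+h$, let $c_r$ be the number of $s<r$ with $d_s>b_r+h$. Otherwise let $c_r=0$. Put $q_k(B,h)=\#\{r:c_r>k\}$.

A subfamily with largest index $r$ has an intersection longer than $h$ exactly when all its members die after $b_r+h$. Therefore
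\[
N_{j+2}(B,h)=\sum_r\binom{c_r}{j+1}=\sum_r\sum_{k<c_r}\binom kj=\mu_j\bigl(q(B,h)\bigr).
\]
Bar $r$ and the bars counted by $c_r$ all contain $b_r$, so $c_r\le D-1$. Finally, $c_r$ is non-increasing in $h$, and $\sum_kq_k=\sum_rc_r\le\binom n2$. \qed
\end{proof}

We often normalize moments as follows. For a given $m$ and $0\le k\le m$, put
\[
g_k(z):=\prod_{l=k+1}^m\Bigl(1-\frac zl\Bigr).
\]
For integers $0\le j\le m$,
\begin{equation}\label{eq:g}
g_k(j)=\binom kj\Big/\binom mj,\qquad 0\le g_k(j)\le(1-j/m)^{m-k},
\end{equation}
and $g_k(j)$ is non-increasing in $j$. Indeed, $g_k(j)=0$ if $j>k$, and otherwise all its factors lie in $[0,1-j/m]$ and decrease with $j$.

\subsection{Staircase barcodes}

Fix a height $m$ and a width $W>0$. For $0\le k\le m$, call $[kW,(k+1)W)$ the $k$-th \emph{cell}. A \emph{staircase} consists of the $m$ \emph{long} bars $[lW,(m+1)W)$, $1\le l\le m$, and of pairwise disjoint \emph{short} bars, each contained in one cell. Its depth is at most $m+1$.

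For $x\in\{0,\dots,n\}^{m+1}$, let $S(x)$ be a staircase of height $m$ and width $n$ whose short bars have length $1$, with $x_k$ of them in cell $k$.

\begin{lemma}\label{lem:stair}
Layer $j+1$ of a staircase consists of the intersections of long bars alone, together with $\binom kj$ copies of each short bar in cell $k$. Consequently, for $x,x'\in\{0,\dots,n\}^{m+1}$, the barcodes $S(x)$ and $S(x')$ agree in layer $j+1$ if and only if $\mu_j(x)=\mu_j(x')$. They agree in all layers only if $x=x'$.
\end{lemma}

\begin{proof}
A subfamily with nonempty intersection contains at most one short bar. A short bar in cell $k$ lies in exactly $k$ long bars and misses the others. This proves the first two statements. For the last, take $j=\deg(x-x')$. \qed
\end{proof}

\section{A Lower Bound on the Number of Layers}\label{sec:lower}

We construct a single barcode that no small set of layers determines. The idea is that the first $m+1$ cells of a staircase are seen only by the first $m+1$ layers. This gives one counting constraint for each $m$, and we add these constraints with suitable weights.

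\begin{theorem}[Lower bound]\label{thm:lower}
Let $D=D(n)\le n$ satisfy $D/\ln n\to\infty$. There is a barcode $B\in\cB(n,D)$ such that every set $I$ determining $B$ in $\cB(n,D)$ has
\[
|I|\ \ge\ \Bigl(\frac6{\pi^2}-o(1)\Bigr)\,\ln\frac n{\sqrt D}\;\ln\frac D{\ln n}.
\]
\end{theorem}

\begin{proof}
Put $m_1=\lfloor D/2\rfloor$ and
\[
u_k=\Bigl\lfloor\frac n{4(k+1)\ln n}\Bigr\rfloor,\qquad X=\prod_{k=0}^{m_1}\{0,\dots,u_k\}.
\]
Since $\sum_ku_k\le n/2$, we have $S(x)\in\cB(n,D)$ for all $x\in X$.

We first choose the barcode. Let $m\le m_1$ and $Z\subseteq\{0,\dots,m\}$. Call $x\in X$ \emph{$(m,Z)$-isolated} if no other point of $X$ has both the same coordinates above $m$ and the same moments $\mu_j$ for $j\in Z$. Once the coordinates above $m$ are fixed, $\mu_j(x)$ takes at most $\frac n2\binom mj+1\le n\binom mj$ values. So the proportion of $(m,Z)$-isolated points is at most
\[
f(m,Z):=\prod_{j\in Z}n\binom mj\Big/\prod_{k=0}^m(u_k+1).
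\]
Call $(m,Z)$ \emph{deficient} if $f(m,Z)\le4^{-(m+1)}$. There are $2^{m+1}$ sets $Z$ for each $m$, and $\sum_{m=0}^{m_1}2^{-(m+1)}<1$. Hence some $x\in X$ is not isolated for any deficient pair. Let $B=S(x)$.

Suppose that $I$ determines $B$, and put $Z_m=\{j\le m:j+1\in I\}$. Then $x$ is $(m,Z_m)$-isolated for every $m\le m_1$. Otherwise there would be $x'\ne x$ in $X$ with $\mu_j(x')=\mu_j(x)$ for $j\in Z_m$ and for all $j>m$, contradicting Lemma~\ref{lem:stair}. Thus $(m,Z_m)$ is not deficient. For $1\le m\le m_1$, taking logarithms gives
\begin{equation}\label{eq:scale}
\sum_{j\in Z_m}\Bigl(\ln n+\ln\binom mj\Bigr)\ \ge\ (m+1)\ln\frac n{32\,m\ln n}.
\end{equation}

We now bound the total contribution of one layer to these inequalities. For $j\ge1$, write $\ln\binom mj=\sum_{l=j+1}^m\ln\frac l{l-j}$ and exchange the order of summation:
\begin{align*}
\sum_{m\ge j}\frac{\ln\binom mj}{m(m+1)}
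&=\sum_{l>j}\frac1l\ln\frac l{l-j}
\ \le\ \int_j^\infty\frac1y\ln\frac y{y-j}\,dy\\
&=\int_0^1\frac{-\ln(1-t)}t\,dt=\frac{\pi^2}6 .
\end{align*}
The inequality holds because the integrand is decreasing. For $j=0$ the terms $\ln\binom mj$ vanish.

Let $Y=\ln(D/\ln n)$, which tends to infinity, and let $m_0=\lceil Y\ln n\rceil$. Divide \eqref{eq:scale} by $m(m+1)$ and sum over $m_0\le m\le m_1$. We obtain
\begin{align*}
|I|\Bigl(\frac{\ln n}{m_0}+\frac{\pi^2}6\Bigr)
&\ \ge\ \sum_{m=m_0}^{m_1}\frac1m\ln\frac n{32\,m\ln n}\\
&\ =\ \ln\frac{m_1}{m_0}\;\ln\frac n{32\sqrt{m_0m_1}\,\ln n}+O\Bigl(\frac{\ln n}{m_0}\Bigr).
\end{align*}
Here $\ln n/m_0\to0$, $\ln(m_1/m_0)=(1-o(1))Y$, and $\ln m_0=O(\ln\ln n)$. Since $\ln(n/\sqrt D)\ge\frac12\ln n$, the theorem follows. \qed
\end{proof}

Because $B$ does not depend on $I$, the bound also applies to procedures that choose each layer after inspecting the previous ones. If only low layers are used, many more are needed.

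\begin{proposition}\label{prop:low}
If $n\ge2$ and $I$ determines every member of $\cB(n)$, then $\sum_{i\in I}i\ge\lfloor n/2\rfloor/\log_2n$. In particular, $I=\{1,\dots,t\}$ requires $t=\Omega(\sqrt{n/\log n})$.
\end{proposition}

\begin{proof}
The staircases $S(x)$ with $x\in\{0,1\}^{\lfloor n/2\rfloor}$ lie in $\cB(n)$. The moment $\mu_{i-1}(x)$ takes at most $\binom{\lfloor n/2\rfloor}i+1\le n^i$ values. By Lemma~\ref{lem:stair}, $2^{\lfloor n/2\rfloor}\le\prod_{i\in I}n^i$. \qed
\end{proof}

The information lost in these examples can be made visible already for $K=1$. A set $I$ violating either bound fails on two staircases $S(x)$ and $S(x')$. Let $m=\deg(x-x')$, and form the staircases of height $m$ given by the positive and negative parts of $x-x'$. They still agree in the layers of $I$, and exactly one of them has a bar in layer $m+1$.

\section{Optimality: A Sparse Determining Set}\label{sec:upper}

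We now show that Theorem~\ref{thm:lower} is tight up to a factor of two, and asymptotically tight for $D=n^{o(1)}$. The constant $\pi^2/6$ arose above from counting. Here it arises from Jensen's formula.

\begin{lemma}\label{lem:detect}
For every $\eps>0$ there is $A\ge2$ such that the following holds for all large $n$. Put $\rho=(1+\eps)\frac6{\pi^2}\ln n$ and
\[
J=\{0,1,\dots,\lfloor A\ln n\rfloor\}\ \cup\ \{\lceil e^{t/\rho}\rceil:t=0,1,2,\dots\}.
\]
Then every nonzero finitely supported integer sequence $a$ with all $|a_k|\le n$ has $\mu_j(a)\ne0$ for some $j\in J$.
\end{lemma}

\begin{proof}
The function $\varphi(u)=-\ln(1-e^{-u})$ is positive and decreasing, and $\int_0^\infty\varphi=\pi^2/6$. Choose $\delta\in(0,1)$ and then $\alpha\in(0,\delta/3)$, depending only on $\eps$, so that
\begin{equation}\label{eq:choice}
(1+\eps)\frac6{\pi^2}\Bigl(\int_0^{\ln(1/\delta)}\varphi(u)\,du+\ln\frac1\delta\,\ln(1-3\alpha)\Bigr)>1 .
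\end{equation}
The constant $A$ will be large in terms of $\eps$, $\delta$ and $\alpha$.

Suppose that $\mu_j(a)=0$ for all $j\in J$, and let $m=\deg a$. Then $m\notin J$, so $m>A\ln n$. Consider
\[
Z=\{\lceil e^{t/\rho}\rceil:\delta m\le e^{t/\rho}\le m\}\ \subseteq\ J\cap[\delta m,m).
\]
For large $A$ we have $\delta m/\rho\ge1$, so distinct $t$ give distinct elements of $Z$. Its size $r$ is at most $\rho\ln(1/\delta)+1$. The corresponding numbers $u_t=\ln m-t/\rho$ are positive, and the intervals $[u_t,u_t+1/\rho]$ cover $[1/\rho,\ln(1/\delta)]$. Hence
\begin{equation}\label{eq:mass}
\sum_{j\in Z}-\ln(1-j/m)\ \ge\ \sum_t\varphi(u_t)\ \ge\ \rho\int_{1/\rho}^{\ln(1/\delta)}\varphi(u)\,du .
\end{equation}

We construct a polynomial that vanishes on $Z$ and is not too large on the disc $U=\{z\in\mathbb C:|z-m|\le(1-3\alpha)m\}$. Note that $Z$ lies in the interior of $U$. Start with
\[
Q(z)=\sum_{(1-\alpha)m\le k\le m}a_k\,g_k(z),\qquad\text{so that}\quad Q(m)=a_m .
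\]
For $z\in U$ and $(1-\alpha)m\le l\le m$ we have
\[
|1-z/l|\le\frac{1-2\alpha}{1-\alpha}\le1-\alpha .
\]
Therefore $|Q|\le n/\alpha$ on $U$. For $j\in Z$, the equation $\mu_j(a)=0$ and \eqref{eq:g} give
\[
|Q(j)|=\Bigl|\sum_{k<(1-\alpha)m}a_k\,g_k(j)\Bigr|\le\frac n\delta\,e^{-\delta\alpha m}.
\]

Let $P$ be the polynomial of degree less than $r$ that equals $Q$ on $Z$. The nodes are distinct integers, so on $U$ the Lagrange basis polynomial of the $l$-th smallest node is bounded by $(2m)^{r-1}/((l-1)!\,(r-l)!)$. These bounds sum to
\[
\frac{(4m)^{r-1}}{(r-1)!}
=\Bigl(\frac8{\delta\alpha}\Bigr)^{r-1}\frac{(\delta\alpha m/2)^{r-1}}{(r-1)!}
\le\Bigl(\frac8{\delta\alpha}\Bigr)^{r-1}e^{\delta\alpha m/2}.
\]
Thus $|P|\le\frac n\delta\bigl(\frac8{\delta\alpha}\bigr)^{r-1}e^{-\delta\alpha m/2}$ on $U$. Since $r=O(\ln n)$, with a constant independent of $A$, and $m>A\ln n$, this is at most $1/2$ when $A$ is large.

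The polynomial $Q-P$ vanishes on $Z$. Its modulus is at least $1/2$ at the center $m$ of $U$, and at most $2n/\alpha$ on $U$. Jensen's formula gives
\[
\sum_{j\in Z}\ln\frac{(1-3\alpha)m}{m-j}\ \le\ \ln\frac{4n}\alpha .
\]
By \eqref{eq:mass}, the left side is at least
\[
\rho\int_{1/\rho}^{\ln(1/\delta)}\varphi(u)\,du+\bigl(\rho\ln(1/\delta)+1\bigr)\ln(1-3\alpha).
\]
By \eqref{eq:choice}, this is $(c+o(1))\ln n$ for a constant $c>1$, which is a contradiction for large $n$. \qed
\end{proof}

\begin{theorem}[Sparse determining sets]\label{thm:upper}
Let $D=D(n)\le n$ satisfy $D/\ln n\to\infty$. Then
\[
\kappa(n,D)\ \le\ \Bigl(\frac6{\pi^2}+o(1)\Bigr)\,\ln n\;\ln\frac D{\ln n}.
\]
\end{theorem}

\begin{proof}
Fix $\eps>0$, take $J$ from Lemma~\ref{lem:detect}, and put
\begin{equation}\label{eq:I}
I=\{1\}\cup\{j+2:j\in J,\ j\le D-2\}.
\end{equation}
Suppose that $B,B'\in\cB(n,D)$ agree in the layers of $I$, and let $h\ge0$. By Lemma~\ref{lem:profile}, the sequence $a=q(B,h)-q(B',h)$ has $|a_k|\le n$ and $\mu_j(a)=0$ for all $j\in J$. For $j>D-2$ this holds because of its support. Hence $a=0$, and $N_i(B,h)=N_i(B',h)$ for all $i$.

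Finally, $|I|\le A\ln n+\rho\ln(D/\ln n)+O(1)$. The first term is negligible because $D/\ln n\to\infty$, and $\eps$ was arbitrary. \qed
\end{proof}

The proof treats each threshold $h$ separately. So the lengths above $h$ in the layers of $I$ already determine the lengths above $h$ in every layer.

\begin{corollary}\label{cor:main}
As $n\to\infty$,
\[
\Bigl(\frac3{\pi^2}-o(1)\Bigr)\ln^2n\ \le\ \kappa(n,n)\ \le\ \Bigl(\frac6{\pi^2}+o(1)\Bigr)\ln^2n .
\]
If $D=n^{o(1)}$ and $D/\ln n\to\infty$, then $\kappa(n,D)=\bigl(\frac6{\pi^2}+o(1)\bigr)\ln n\,\ln\frac D{\ln n}$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}. \qed
\end{proof}

\section{Stability: The Cost of a Lipschitz Inverse}\label{sec:stability}

By \cite[Theorem~5]{Mar25}, every $\Delta_i$ is at most twice the bottleneck distance. We now ask how well a few of the $\Delta_i$ bound the others.

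We use the following consequence of \eqref{eq:interleave}. Let $B,B'\in\cB(n)$, and abbreviate $q(h)=q(B,h)$, $q'(h)=q(B',h)$ and $F_j(h)=\mu_j(q(h))$. If $\Delta_{j+2}(B,B')\le\eps$ and $h\ge\eps$, then both $\mu_j(q(h))$ and $\mu_j(q'(h))$ lie in $[F_j(h+\eps),F_j(h-\eps)]$. Therefore
\begin{equation}\label{eq:window}
\bigl|\mu_j\bigl(q(h)-q'(h)\bigr)\bigr|\ \le\ F_j(h-\eps)-F_j(h+\eps).
\end{equation}

\subsection{Large Lipschitz constants}

\begin{proposition}\label{prop:n2}
For large $n$, the set \eqref{eq:I} with $D=n$ is $n^2$-stable on $\cB(n)$. Hence $\sigma(n,C)=\Theta(\log^2n)$ for $C\ge n^2$.
\end{proposition}

\begin{proof}
Let $\eps>0$ be an upper bound for $\Delta_i(B,B')$, $i\in I$, and let $h_0\ge0$. Put $R=\binom n2+1$ and $h_t=h_0+2t\eps$ for $1\le t\le R$. The entries of $q$ are non-increasing integers with sum at most $\binom n2$, so $q$ is constant on some interval $[h_t-\eps,h_t+\eps]$. By \eqref{eq:window} and Lemma~\ref{lem:detect}, $q(h_t)=q'(h_t)$. Since $2R\le n^2$, for every $i\ge2$ we get
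\[
N_i(B,h_0+n^2\eps)\le N_i(B,h_t)=N_i(B',h_t)\le N_i(B',h_0).
\]
By symmetry and \eqref{eq:interleave}, $\Delta_i(B,B')\le n^2\eps$. Layer $1$ belongs to $I$. The last statement now follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. \qed
\end{proof}

\subsection{A lower bound for small Lipschitz constants}

In the next example, many short bars in one cell hide a single bar in the following cell from all layers except a few of the highest.

\begin{theorem}[Lower bound for stable sets]\label{thm:stable-lower}
For $1\le C\le n/8$,
\[
\sigma(n,C)\ \ge\ \frac n{48\,C}\,\ln 2C .
\]
\end{theorem}

\begin{proof}
Let $I$ be $C$-stable. Put $L=\lfloor C\rfloor+1$ and $u=\lfloor n/(2L)\rfloor$. Then $u\ge2$ and $u\ge n/(8C)$. We claim that for every integer $m$ with $u\le m<\lfloor n/2\rfloor$ there is $j$ such that
\begin{equation}\label{eq:serve}
j+1\in I\quad\text{and}\quad(1-1/u)\,m<j\le m .
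\end{equation}

Suppose that this fails for some $m$. Let $B'$ be a staircase of height $m$ and width $n$ whose short bars all lie in cell $m-1$, with $u$ bars of each length $1,2,\dots,L$. Obtain $B$ by adding one short bar of length $L$ in cell $m$. Both barcodes have at most $m+uL+1\le n$ bars.

Let $j+1\in I$. If $j>m$, then layer $j+1$ is empty for both barcodes. Otherwise $j\le(1-1/u)m$, so
\[
\binom mj=\frac m{m-j}\binom{m-1}j\le u\binom{m-1}j .
\]
By Lemma~\ref{lem:stair}, $\Lam^{j+1}B$ is $\Lam^{j+1}B'$ together with $\binom mj$ extra bars of length $L$. If $h\ge0$ and $h+1<L$, then $(h,h+1]$ contains an integer in $[1,L]$, and $\Lam^{j+1}B'$ has at least $u\binom{m-1}j$ bars of that length. Hence $N_{j+1}(B,h+1)\le N_{j+1}(B',h)$. This also holds when $h+1\ge L$, as the extra bars are then not counted. The inequality with $B$ and $B'$ exchanged is immediate.

Thus $\Delta_i(B,B')\le1$ for all $i\in I$. But $\Lam^{m+1}B$ is one bar of length $L>C$, while $\Lam^{m+1}B'$ is empty. This contradiction proves the claim.

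For a fixed $j$, the integers $m\ge u$ satisfying \eqref{eq:serve} form an interval whose endpoints have ratio less than $u/(u-1)$. The sum of their reciprocals is at most $\frac1u+\ln\frac u{u-1}\le\frac3u$. Therefore
\[
\frac{3|I|}u\ \ge\ \sum_{m=u}^{\lfloor n/2\rfloor-1}\frac1m\ \ge\ \ln\frac{\lfloor n/2\rfloor}u\ \ge\ \ln L\ \ge\ \frac12\ln2C,
\]
and the theorem follows. \qed
\end{proof}

\subsection{A matching construction}

Fix $\gamma\in(0,1)$ and put $p=\lceil3/\gamma\rceil$. Let $G$ be an even integer with $4(p+1)n^\gamma\le G\le n$, and define
\[
\theta=\frac{4(p+1)}G\in[n^{-1},n^{-\gamma}],\qquad \eta=\frac{2^{-p-6}}{n\theta}.
\]
Let $J_G$ be the set of integers in $[0,n]$ of the form $y2^e$, with integers $0\le y\le G$ and $e\ge0$. For $e\ge1$, the range $(G2^{e-1},G2^e]$ contains at most $G/2$ of them, so
\begin{equation}\label{eq:JG}
|J_G|=O\bigl(G\ln(2n/G)\bigr).
\end{equation}
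The next lemma transfers an inequality between moments from $J_G$ to an arbitrary order.

\begin{lemma}\label{lem:extrapolate}
Let $n$ be large in terms of $\gamma$. For each integer $0\le x<n$ there is a set $Z(x)\subseteq J_G$ of at most $p+1$ elements with the following property. Let $x\le m<n$, and let $a,w$ be sequences supported on $\{0,\dots,m\}$ with $|a_k|\le n$ and $0\le w_k\le2n$. If $|\mu_j(a)|\le\eta\,\mu_j(w)$ for all $j\in Z(x)$, then
\[
|\mu_x(a)|\ \le\ \frac12\,\mu_x(w)+\frac12\binom mx .
\]
\end{lemma}

\begin{proof}
If $x\in J_G$, take $Z(x)=\{x\}$. Otherwise let $e\ge1$ be least with $x/2^e\le G$, and let $y=\lfloor x/2^e\rfloor\ge G/2$. Put
\[
Z(x)=\{(y-t)2^e:0\le t\le p\},\qquad s=(y-p)2^e .
\]
Since $y-p\ge G/4$, we have $x-s\le(p+1)2^e\le\theta s$. At the point $x$, the Lagrange basis polynomial of the node $(y-t)2^e$ has modulus at most $\binom{p+1}{t+1}$, its modulus at $(y+1)2^e$. So every polynomial $P$ of degree at most $p$ satisfies
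\begin{equation}\label{eq:lagrange}
|P(x)|\le2^{p+1}\max_{j\in Z(x)}|P(j)| .
\end{equation}

For integers $j\in[s,x]$, write
\[
Q_a(j)=\mu_j(a)\Big/\binom mj=\sum_{k=s}^ma_k\,g_k(j),
\]
and define $Q_w$ likewise. For $k\ge s$, expand
\[
g_k(s+z)=\prod_{l=k+1}^m\frac{l-s-z}l=\sum_\nu c_\nu z^\nu .
\]
The coefficients alternate in sign, so $\sum_\nu|c_\nu|s^\nu=g_k(0)=1$. Truncating at degree $p$ therefore causes an error of at most $\theta^{p+1}$ for $|z|\le\theta s$. It follows that on the integers in $[s,x]$, the function $Q_a$ is within $n^2\theta^{p+1}\le1/n$ of a polynomial of degree at most $p$. Since $Q_w$ is non-increasing, the hypothesis and \eqref{eq:lagrange} give
\begin{equation}\label{eq:Qa}
|Q_a(x)|\ \le\ 2^{p+1}\eta\,Q_w(s)+2^{p+2}/n .
\end{equation}

It remains to compare $Q_w(s)$ with $Q_w(x)$. For $s\le k\le m$ put $Y_k=\sum_{l=k+1}^m s/(l-s)$. If $Y_k\le1/(2\theta)$, then
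\[
\frac{g_k(x)}{g_k(s)}=\prod_{l=k+1}^m\Bigl(1-\frac{x-s}{l-s}\Bigr)\ge1-\theta Y_k\ge\frac12 .
\]
The remaining indices, if there are any, form an interval $s\le k\le k^*$, and
\[
\sum_{k=s}^{k^*}g_k(s)=\frac{\binom{k^*+1}{s+1}}{\binom ms}
=\frac{k^*+1}{s+1}\prod_{l=k^*+1}^m\Bigl(1+\frac s{l-s}\Bigr)^{-1}.
\]
If $k^*\le2s$, this is at most $2/Y_{k^*}\le4\theta$. If $k^*>2s$, each $s/(l-s)$ is less than $1$. Using $1+t\ge2^t$ on $[0,1]$, the sum is then at most $n2^{-1/(2\theta)}\le n2^{-n^\gamma/2}\le4\theta$ for large $n$. In all cases,
\[
Q_w(s)\le2Q_w(x)+8n\theta .
\]
Substituting into \eqref{eq:Qa} and using $n\theta\ge1$, we get
\[
|Q_a(x)|\le\frac1{16}Q_w(x)+\frac14+\frac{2^{p+2}}n ,
\]
which proves the lemma for large $n$. \qed
\end{proof}

\begin{theorem}[Optimal stable sets]\label{thm:stable-upper}
Fix $\gamma\in(0,1)$. Uniformly for $1\le C\le n^{1-\gamma}$, as $n\to\infty$,
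\[
\sigma(n,C)=\Theta\Bigl(\frac nC\,\ln2C\Bigr),
\]
with constants depending only on $\gamma$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:stable-lower}. For the upper bound, we first show that
\[
I=\{1\}\cup\{j+2:j\in J_G\}
\]
is $(2R+1)$-stable, where $R=\lceil(4p+4)/\eta\rceil$.

Let $\eps>0$ be an upper bound for $\Delta_i(B,B')$, $i\in I$. Fix $h_0\ge0$ and put
\[
h_*=h_0+(2R+1)\eps,\qquad v=q'(h_0)-q(h_*).
\]
By \eqref{eq:interleave}, Lemma~\ref{lem:profile} and symmetry, it suffices to prove that $\mu_x(v)\ge0$ for every $x\ge0$. We may assume that $v\ne0$ and $x\le\deg v$. Put $Z=Z(x)\cup Z(\deg v)$, so that $|Z|\le2p+2$.

Let $h_t=h_0+2t\eps$ for $1\le t\le R$. For $j\in Z$, summing \eqref{eq:window} and then applying \eqref{eq:interleave} gives
\[
\sum_{t=1}^R\bigl|\mu_j\bigl(q(h_t)-q'(h_t)\bigr)\bigr|\ \le\ F_j(h_0+\eps)-F_j(h_*)\ \le\ \mu_j(v).
\]
For each $j\in Z$, fewer than $2/\eta$ terms of this sum exceed $\frac\eta2\mu_j(v)$. By the choice of $R$, there is a $t$ for which $a=q(h_t)-q'(h_t)$ satisfies $|\mu_j(a)|\le\frac\eta2\mu_j(v)$ for all $j\in Z$. Put
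\[
w=v+a=\bigl(q'(h_0)-q'(h_t)\bigr)+\bigl(q(h_t)-q(h_*)\bigr).
\]
By monotonicity, the entries of $w$ are integers in $[0,2n]$. For $j\in Z$ we have $\mu_j(w)\ge\frac12\mu_j(v)$, and hence $|\mu_j(a)|\le\eta\,\mu_j(w)$.

Let $m$ be the largest index at which $a$ or $w$ is nonzero. Then $m\ge\deg v\ge x$. If $w_m=0$, then $a_m$ is a nonzero integer and $m=\deg v$. Lemma~\ref{lem:extrapolate}, applied at order $\deg v$, would then give $|a_m|\le1/2$, which is impossible. So $w_m\ge1$, and $\mu_x(w)\ge\binom mx$. Applied at order $x$, the lemma now gives $|\mu_x(a)|\le\mu_x(w)$. Thus $\mu_x(v)=\mu_x(w)-\mu_x(a)\ge0$, as required.

Finally we choose $G$. There is a constant $c=c(\gamma)\ge4(p+1)$ such that $2R+1\le cn/G$ for all admissible $G$. If $C<2c$, use all $n$ layers. Otherwise let $G$ be the least even integer that is at least $cn/C$. For large $n$ we have $4(p+1)n^\gamma\le G\le n$, so $G$ is admissible and $I$ is $C$-stable. By \eqref{eq:JG}, $|I|=O((n/C)\ln2C)$. \qed
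\end{proof}

\section{Conclusions}

For barcodes with at most $n$ bars, $\Theta(\log^2n)$ exterior-power layers are necessary and sufficient to determine the Top-$K$ length vectors of all layers (Corollary~\ref{cor:main}). A Lipschitz constant independent of $n$, however, requires a positive fraction of all $n$ layers (Theorem~\ref{thm:stable-lower}), and the trade-off is tight for $C\le n^{1-\gamma}$ (Theorem~\ref{thm:stable-upper}). In particular, no bounded collection of the fixed-layer summaries of \cite{Mar25} captures all higher-order lengths, however large $K$ is.

Two questions remain open. For unrestricted depth, our bounds on the leading constant of $\kappa(n,n)$ differ by a factor of two. We have also not determined the order of $\sigma(n,C)$ for $C$ between $n^{1-o(1)}$ and $n^2$.

\end{document}
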